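# The Bayes-Optimal Multi-Period Portfolio and the Cost of Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time investor who maximizes the Bayesian expected utility of terminal wealth while learning all parameters of the return process. For regular Markov models we determine the optimal value up to $o(1)$ as the horizon $T$ grows, and we give an explicit strategy that attains it. The results cover exponential utility, and power utility with risk aversion above one when returns are bounded. The value grows like $(r/2)\log T$, where $r$ is the number of restrictions that remove all risk premia from the model. The value of being told the true parameter converges to a finite limit, which is determined by the efficiency of least squares relative to maximum likelihood. With absolute risk aversion $\gamma$ and $k$ assets, this limit is $k(d+1)/(2\gamma)$ in a $d$-dimensional Gaussian vector autoregression. For exchangeable returns the cost is asymptotically at most $k/(2\gamma)$, even under infinite-dimensional priors, and this bound is attained.

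## 1 Introduction

The rule of Markowitz (1952) and its dynamic successors (Merton, 1969) prescribe a portfolio once the law of the returns is given. For exponential utility in discrete time, Bodnar, Parolya and Schmid (2015) treat returns and predictors that follow a vector autoregression. Bauder, Bodnar, Parolya and Schmid (2017) consider normal returns with unknown mean and covariance matrix. They derive the posterior distribution of the weights that would be optimal under known parameters, and estimate these weights by their posterior mean. They leave predictable returns and other utility functions open.

Behind this estimation problem lies a decision problem: which strategy maximizes posterior expected utility when the investor goes on learning? In continuous time with known volatility and an unknown constant drift the market is complete, and the answer is known (Brennan, 1998; Karatzas and Zhao, 2001; Bismuth, Guéant and Pu, 2019). In that setting, Bäuerle and Grether (2017) and Bäuerle and Mahayni (2023) find long-horizon limits of the strategy for finitely supported priors. Longo and Mainini (2017) and Pohlschmidt and Zhu (2026) compute the value of information for Gaussian priors. The one-asset, known-variance case of our constant $k/(2\gamma)$ can be read off from the latter paper. Richer models have mainly been solved numerically (Xia, 2001; Brandt et al., 2005; Soyer and Tanyeri, 2006).

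There are three obstacles to a general solution: (i) a discrete-time market is incomplete, so the optimal wealth cannot be found by replication; (ii) the state variable of the Bellman equation is the whole posterior; (iii) quantities that cannot be traded, such as predictors or squared returns, may carry information about expected returns.

We solve the problem asymptotically for regular Markov models. The value is determined by the parameters within distance $O(T^{-1/2})$ of the set $\mathcal M$ of models without risk premium. At a point of $\mathcal M$, the cost of not knowing the parameter is
$$\frac12\sum_{i=1}^r\varphi(q\rho_i),\qquad \varphi(x)=\frac{x\log x}{x-1},\quad \varphi(1)=1 .$$
Here the $\rho_i$ are the efficiencies of least squares relative to maximum likelihood, and $q\in(0,1]$ depends on the utility. The result is a counterpart for risk-averse investors of the expansion of Clarke and Barron (1990), which governs logarithmic utility in complete markets. There every unknown parameter costs $\frac12\log T$. Here the total cost is bounded, and only $r$ directions contribute.

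The proofs use local asymptotic normality (van der Vaart, 1998), martingale duality (Frittelli, 2000), and the potential method of online learning (Cesa-Bianchi and Lugosi, 2006). The optimal rule has the form of Whittle's (1981) risk-sensitive certainty equivalence principle for linear-quadratic problems. Two further constructions are needed. One is a cheap strategy that makes distant parameters negligible. The other is a family of exact discrete-time martingale measures that distort only the non-traded part of the score.

Section 2 states the optimal value (Theorem 1), the optimal strategy (Theorem 2), and the results for concentrated priors (Theorem 3) and nonparametric priors (Theorem 4). Section 3 applies them to normal models. Section 4 is a summary, and the proofs are in the appendix (Section 5).

## 2 Bayesian solution of the multi-period problem

### 2.1 The optimization problem

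The investor observes $Y_0=y_0,Y_1,Y_2,\dots$ in a closed set $\mathcal Y\subset\mathbb R^d$, with natural filtration $(\mathcal F_t)$. The first $k$ coordinates $X_t$ of $Y_t$ are excess returns, and the others are predictors. Wealth evolves as $W_t=R_tW_{t-1}+u_t^\top X_t$, where $R_t>0$ is deterministic and the vector of invested amounts $u_t$ is $\mathcal F_{t-1}$-measurable. We treat two utilities together.

- For $U(x)=-e^{-\gamma x}$, put $h_t=\gamma R_{t+1}\cdots R_T\,u_t$, $g(x)=x$ and $q=1$.
- For $U(x)=-x^{1-\gamma}$ with $\gamma>1$, wealth must stay positive. Put $h_t=(\gamma-1)u_t/(R_tW_{t-1})$, $g(x)=(\gamma-1)\log(1+x/(\gamma-1))$ and $q=1-1/\gamma$.

In both cases
$$U(W_T)=U(R_1\cdots R_TW_0)\,e^{-G_T},\qquad G_t=\sum_{i\le t}g(h_i^\top X_i),\qquad g(x)=x-\frac{1-q}{2q}x^2+O(|x|^3).$$
Given a prior density $f$ on an open set $\Theta\subset\mathbb R^p$, define
$$V_T(h)=-\log\int E_\vartheta e^{-G_T}f(\vartheta)\,d\vartheta,\qquad V_T=\sup_hV_T(h).\tag{1}$$
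Let $V_T^*$ be the same supremum over strategies that may also depend measurably on $\vartheta$. Under exponential utility, $(V_T^*-V_T)/\gamma$ is the terminal payment the investor would make to learn $\vartheta$ at time zero. Under power utility, $(V_T^*-V_T)/(\gamma-1)$ is the logarithm of the ratio of the two certainty equivalents.

Given $\vartheta$, the process $Y$ is a Markov chain with transition density $e^{\ell_\vartheta(y,y')}>0$ with respect to a measure with support $\mathcal Y$. Let $\mu_\vartheta(y)$ and $\Sigma_\vartheta(y)$ be the mean and covariance matrix of $X_t$ given $Y_{t-1}=y$. Dots denote derivatives in $\vartheta$. All bounds below are required uniformly on compact subsets of $\Theta$.

**(A1)** The first three derivatives of $\ell$, the first two derivatives of $\mu$, and the functions $\mu$ and $\Sigma^{-1}$ are jointly continuous and bounded by a polynomial in $|y|+|y'|$. Given $Y_{t-1}=y$, the usual identities $E\dot\ell=0$, $E(\dot\ell\dot\ell^\top+\ddot\ell)=0$ and $E(X_t\dot\ell^\top)=\dot\mu(y)$ hold.

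**(A2)** For some $c>0$, $\sup_tE_{\vartheta,y}e^{c|Y_t|}$ is bounded on bounded sets of initial states $y$. The chain has a stationary law, with expectation $\bar E_\vartheta$. For every $j$ there are $C$, $j'$ and $\varrho<1$ such that
$$|E_{\vartheta,y}\psi(Y_{t-1},Y_t)-\bar E_\vartheta\psi|\le C\varrho^t(1+|y|)^{j'}$$
for all measurable $\psi$ with $|\psi(y,y')|\le(1+|y|+|y'|)^j$. Under power utility, the returns are bounded by a constant.

The models without risk premium form the set $\mathcal M=\{\eta\in\Theta:\mu_\eta\equiv0\}$. On $\mathcal M$ define
$$I_\eta=\bar E_\eta[\dot\ell\dot\ell^\top],\qquad J_\eta=\bar E_\eta[\dot\mu^\top\Sigma^{-1}\dot\mu].$$
The first is the Fisher information. The second is the covariance matrix of the conditional projection of the score on the returns, so $0\le J_\eta\le I_\eta$.

**(A3)** $\mathcal M$ is an embedded $C^2$ submanifold of codimension $r\ge1$. On $\mathcal M$, the matrix $I_\eta$ is positive definite and $C^1$, and $J_\eta$ has rank $r$. There are estimators $\hat\vartheta_n$ such that $\sqrt n(\hat\vartheta_n-\eta)$ is tight under each $P_\eta$, $\eta\in\mathcal M$.

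**(A4)** The density $f$ is bounded and has compact support in $\Theta$. It is continuous at $\sigma$-almost every point of $\mathcal M$, and $\int_{\mathcal M}f\,d\sigma>0$. Here $\sigma$ is surface measure, or counting measure if $r=p$.

Let $\rho_1,\dots,\rho_r\in(0,1]$ be the nonzero eigenvalues of $I_\eta^{-1}J_\eta$. They are the efficiencies of weighted least squares relative to maximum likelihood for estimating a departure from $\mathcal M$. With $\det^+$ denoting the product of the nonzero eigenvalues, put
$$\lambda_i=q\rho_i,\qquad \kappa(\eta)=\frac12\sum_{i=1}^r\varphi(\lambda_i),\qquad z(\eta)=\frac{(2\pi/q)^{r/2}}{\sqrt{\det^+J_\eta}}.\tag{2}$$

### 2.2 Optimal value and optimal portfolio

**Theorem 1.** *Under (A1)–(A4), as $T\to\infty$:*

*(a) The value of the Bayesian problem is*
$$V_T=\frac r2\log T-\log\int_{\mathcal M}e^{\kappa}\,z\,f\,d\sigma+o(1).$$

*(b) The value for the informed investor is*
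$$V_T^*=\frac r2\log T-\log\int_{\mathcal M}z\,f\,d\sigma+o(1).$$

The function $\varphi(x)=\int_0^1x\,(s+x(1-s))^{-1}ds$ is increasing. Hence $V_T^*-V_T$ converges to a limit in $(0,r\varphi(q)/2]$, whatever the dimension $p$. If the efficiencies are constant on $\mathcal M$, the limit equals $\kappa$ and does not depend on the prior.

We next describe the strategy. For $\eta\in\mathcal M$ and a horizon $n$, put $h_1=0$ and
$$h_{t+1}=q\,\Sigma_\eta(Y_t)^{-1}\dot\mu_\eta(Y_t)\,\big[tI_\eta+q(n-t)J_\eta\big]^{-1}\sum_{i\le t}\dot\ell_\eta(Y_{i-1},Y_i).\tag{3}$$
This is the Markowitz portfolio for a penalized likelihood estimate. The penalty on a departure $v$ from $\eta$ is $q(n-t)v^\top J_\eta v/2$, the value that an informed investor could still collect. In the $i$-th eigendirection the plug-in position is multiplied by $t/(t+\lambda_i(n-t))$.

Fix a compact neighbourhood of $\operatorname{supp}f$ in $\Theta$, and let $\mathcal M_0$ be its intersection with $\mathcal M$. For $0<\epsilon<1$ and $K>0$, the strategy $h^{\epsilon,K}$ is defined as follows.

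1. During the first $m=\lfloor\epsilon T\rfloor$ periods, hold the small positions constructed in Lemma 1. Then let $\hat\eta$ be a point of $\mathcal M_0$ nearest to $\hat\vartheta_m$.
2. Restart the clock and apply (3) with $\eta=\hat\eta$ and $n=T-m$. Replace any position with $|h_t|>n^{-1/4}$ by zero.
3. Stop trading once the gain $G$ accumulated in step 2 is at most $-K$.

**Theorem 2.** *Under (A1)–(A4),*
$$\lim_{\epsilon\to0}\limsup_{K\to\infty}\limsup_{T\to\infty}\big(V_T-V_T(h^{\epsilon,K})\big)=0 .$$

Theorem 1 keeps the prior fixed. In applications the prior is often itself a posterior based on $n_0$ observations, with $n_0$ comparable to $T$. When the evidence for risk premia stays bounded, the Bernstein–von Mises theorem leads to priors of the following form, with $\tau=\lim n_0/T$.

**Theorem 3.** *Assume (A1)–(A3), and let $\eta\in\mathcal M$ and $\tau>0$. Let $f_T$ be prior densities supported in one compact subset of $\Theta$. Suppose that $T^{-p/2}f_T(\eta+v/\sqrt T)$ converges locally uniformly to the density of $\mathcal N(v_0,(\tau I_\eta)^{-1})$. Then:*

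*(a) $V_T^*\to-\log E\,e^{-qv^\top J_\eta v/2}$, where $v$ has this normal distribution.*

*(b) The cost of parameter uncertainty satisfies*
$$V_T^*-V_T\to\kappa_\tau:=\frac12\sum_{i=1}^r\frac{\lambda_i}{1-\lambda_i}\log\frac{\tau+1}{\tau+\lambda_i},$$
*where a summand with $\lambda_i=1$ is read as $1/(\tau+1)$.*

### 2.3 Exchangeable returns with unknown distribution

We now drop the parametric model and consider exponential utility. The returns are independent with law $P$ given $P$, and $P$ has a prior $\Pi$. By de Finetti's theorem, every infinitely exchangeable sequence has this form. The values $V_T$ and $V_T^*$ are defined as in (1).

Let $\theta_P=|\Sigma_P^{-1/2}\mu_P|$ be the maximal Sharpe ratio, and let $\omega_k$ be the volume of the unit ball. For a centred law $Q$ with an exponential moment, define the tilted law $Q_u$ by $dQ_u/dQ\propto e^{u^\top x}$.

**Theorem 4.** *Suppose that $\int E_Pe^{c|X|}d\Pi<\infty$ for some $c>0$ and that $\|\Sigma_P^{-1}\|$ has all moments under $\Pi$. Suppose also that $\Pi(\theta_P\le x)\sim p_0\,\omega_kx^k$ as $x\downarrow0$, with $0<p_0<\infty$.*

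*(a) It holds that*
$$V_T^*=\frac k2\log\frac T{2\pi}-\log p_0+o(1),\qquad \limsup_{T\to\infty}\,(V_T^*-V_T)\le\frac k2 .$$

*(b) Let $\Pi$ be the law of $Q_u$, where $Q$ has distribution $\nu$ and $u$ has a conditional density $f_Q$ that is continuous at zero. If $p_0=\int f_Q(0)(\det\Sigma_Q)^{-1/2}d\nu$, then $V_T^*-V_T\to k/2$.*

The identity for $p_0$ in (b) says that the limit defining $p_0$ may be taken under the integral over $Q$. For example, let $\nu$ be any prior on the centred laws in a fixed ball with covariance matrices bounded below. Let $u$ be independent of $Q$, with a continuous compactly supported density that is positive at zero. Then $\theta_{Q_u}\asymp|u|$ and $\theta_{Q_u}^2=u^\top\Sigma_Qu\,(1+O(|u|))$ uniformly in $Q$, so all hypotheses hold. Not knowing the entire distribution then costs the same as not knowing a normal mean.

## 3 Application to normal models

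In this section the utility is exponential.

### 3.1 Unknown mean vector and covariance matrix

**Theorem 5.** *Let the $X_t$ be independent $\mathcal N_k(\mu,\Sigma)$ given the parameters, with $\mu\mid\Sigma\sim\mathcal N_k(\mu_0,\Sigma/n_0)$ and $\Sigma\sim\nu$.*

*(a) If $\int e^{c\operatorname{tr}\Sigma}d\nu<\infty$ for some $c>0$ and $\|\Sigma^{-1}\|$ has all moments, then $V_T^*-V_T\to k/2$ and*
$$V_T=\frac k2\log\frac{T}{e\,n_0}-\log\int e^{-n_0\mu_0^\top\Sigma^{-1}\mu_0/2}\,d\nu+o(1).$$

*(b) If $\nu$ is inverse Wishart, then $V_T=0$, and $V_T(h)=-\infty$ for every strategy that trades with positive probability.*

*(c) If $\Sigma$ is known and $n_0\ge3$, the posterior-mean rule $h_{t+1}=\Sigma^{-1}E(\mu\mid\mathcal F_t)$ has*
$$V_T(h)=\frac{\sqrt5-1}2\cdot\frac k2\log T+O(1).$$

Both posteriors of Bauder et al. (2017) fall under (b). This reflects the known failure of expected utility under Student predictive laws (Geweke, 2001), and it shows that the exponential moment in Theorem 4 cannot be omitted.

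Any upper bound on $\Sigma$, however large, moves these posteriors into case (a). For the diffuse prior and $n_0$ observations, the second term in (a) tends to $\frac{n_0-1}2\log(1+H^2/(n_0-1))$ as the bound is relaxed. Here $H^2$ is Hotelling's statistic for zero mean excess returns. Part (c) shows that, even with known $\Sigma$, the posterior mean of the weights earns only about $62\%$ of the optimal value.

### 3.2 Predictable returns

Let $Y_t=\alpha+\Phi Y_{t-1}+\varepsilon_t$ with $\varepsilon_t\sim\mathcal N_d(0,\Omega)$. The vector $\alpha$, the stable matrix $\Phi$ and the matrix $\Omega>0$ are all unknown. Condition (A1) is immediate. For (A2), the Hellinger distance between the Gaussian law of $Y_t$ and the stationary law is $O(\varrho^t(1+|y|))$, and the Cauchy–Schwarz inequality gives the stated bound.

The set $\mathcal M$ is defined by the vanishing of the first $k$ rows of $(\alpha,\Phi)$, so $r=k(d+1)$. Let $\Gamma$ be the stationary second moment matrix of $(1,Y_t)$, and let $\Omega_{xx}$ be the return block of $\Omega$. On these $r$ coordinates, $J=\Omega_{xx}^{-1}\otimes\Gamma$ and the block of $I^{-1}$ is $\Omega_{xx}\otimes\Gamma^{-1}$. All other blocks of $J$ vanish. Hence (A3) holds with the least squares estimator, and all $\rho_i=1$. For every prior satisfying (A4), the price of learning the parameters therefore tends to
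$$\frac{k(d+1)}{2\gamma}.$$

Efficiencies below one arise when the predictor dynamics are known. Let $X_t=\alpha+\beta Z_{t-1}+\varepsilon_t$, where $Z$ is a stable Gaussian autoregression whose innovations have correlation $c\in(-1,1)$ with $\varepsilon_t$. If only $(\alpha,\beta)$ is unknown, then $\rho_1=\rho_2=1-c^2$ and the price is $\varphi(1-c^2)/\gamma$. This is $1/\gamma$ for $c=0$ and about $0.39/\gamma$ for $c=-0.9$.

## 4 Summary

We have determined the value of the Bayesian multi-period portfolio problem up to $o(1)$ in incomplete discrete-time markets, together with a strategy that attains it. Parameter uncertainty has a bounded and explicit cost. The optimal investor shrinks the efficient estimate towards the models without risk premium, and removes the shrinkage as the horizon approaches.

The results concern the Bayesian criterion (1). They do not describe the exact optimizer at a fixed parameter far from $\mathcal M$, because such parameters contribute negligibly to (1). Rates for the remainder, priors that vanish near $\mathcal M$, and portfolio constraints remain open.

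## 5 Appendix

### 5.1 Auxiliary results

We write $\mathcal E$ for the stochastic exponential. Besides the martingale functional central limit theorem and Le Cam's lemmas, we use three published facts.

- If adapted processes $H^n$ and martingales $M^n$ converge jointly in law and $\sup_nE[M^n]_1<\infty$, then the integrals $\int H^n_-dM^n$ converge jointly with them (Kurtz and Protter, 1991, Theorem 2.2).
- A finite-horizon martingale transform whose terminal value has an integrable negative part is a martingale (Jacod and Shiryaev, 1998).
- The stochastic exponential of a Brownian integral is a martingale if the integrand grows at most linearly in the driving Brownian motion (Karatzas and Shreve, 1991, Corollary 3.5.16).

**Moments.** Let $\psi$ be polynomially bounded and $\psi_t=\psi(Y_{t-1},Y_t)$. By (A2), $w(y)=\sum_{t\ge1}(E_{\vartheta,y}\psi_t-\bar E_\vartheta\psi)$ is polynomially bounded. The variables $\psi_t-\bar E_\vartheta\psi+w(Y_t)-w(Y_{t-1})$ are martingale differences. Burkholder's inequality gives, for every $j$,
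$$\Big\|\sum_{t\le n}(\psi_t-\bar E_\vartheta\psi)\Big\|_{L^j}\le C_j\sqrt n,\tag{4}$$
locally uniformly in $\vartheta$ and the initial state. By Scheffé's lemma and (A2), $\bar E_\vartheta\psi$ is continuous in $\vartheta$. This remains true if $\psi$ depends continuously on $\vartheta$ under a common polynomial bound.

Put $X^*=\max_{t\le T}|X_t|$, so that $E_\vartheta e^{cX^*}\le CT$. Splitting at $X^*=T^{1/8}$ shows that, for uniformly bounded $\xi\ge0$,
$$E_\vartheta\big[e^{CT^{-1/4}X^*}\xi\big]\le(1+o(1))E_\vartheta\xi+O\big(Te^{-cT^{1/8}/2}\big).\tag{5}$$

**Coordinates near $\mathcal M$.** Since $\mu$ vanishes on $\mathcal M$, the matrix $\dot\mu_\eta(y)$ annihilates the tangent space at $\eta$. By (A3) this space equals $\ker J_\eta$. Let $\mathcal N_\eta$ be its $I_\eta$-orthogonal complement. Normalize Lebesgue measure $dv$ on $\mathcal N_\eta$ by projecting onto the Euclidean normal space. Then
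$$z(\eta)=\int_{\mathcal N_\eta}e^{-qv^\top J_\eta v/2}\,dv .$$

For small $\delta$, the inverse function theorem and compactness show that $(\eta,v)\mapsto\eta+v$ is injective on $\{\eta\in\mathcal M_0,\ v\in\mathcal N_\eta,\ |v|<\delta\}$, with $\operatorname{dist}(\eta+v,\mathcal M)\ge c|v|$. Its Jacobian $\jmath$ is continuous and $\jmath(\eta,0)=1$. The part of $\operatorname{supp}f$ outside its image $\mathcal U$ has positive distance from $\mathcal M$. For $\psi\ge0$,
$$T^{r/2}\int_{\mathcal U}\psi f\,d\vartheta=\int_{\mathcal M_0}\int_{|v|<\delta\sqrt T}(\psi f)\Big(\eta+\frac v{\sqrt T}\Big)\,\jmath\Big(\eta,\frac v{\sqrt T}\Big)\,dv\,\sigma(d\eta).\tag{6}$$

**The local limit.** Let $\eta_n\to\eta$ in $\mathcal M$ and let the initial states $y_n$ be bounded. With all functions evaluated at $\eta_n$, put, for $0\le s\le1$,
$$\Delta^n_s=\frac1{\sqrt n}\sum_{t\le ns}\dot\ell(Y_{t-1},Y_t),\qquad N^n_s=\frac1{\sqrt n}\sum_{t\le ns}(\dot\mu^\top\Sigma^{-1})(Y_{t-1})X_t .$$
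These are martingales under $P_{\eta_n,y_n}$. By (4) and (A1) they converge in law to a Brownian motion $(\Delta,N)$ with $\operatorname{Cov}\Delta_1=I_\eta$ and $\operatorname{Cov}N_1=\operatorname{Cov}(\Delta_1,N_1)=J_\eta$.

Let $L_n(v)$ be the likelihood ratio of $\eta_n+v/\sqrt n$ to $\eta_n$. Taylor's formula and (4) give, uniformly for bounded $v$,
$$\log L_n(v)=v^\top\Delta_1^n-\tfrac12v^\top I_\eta v+o_P(1).\tag{7}$$
They also show that $\sup_{|v|\le R}|\log L_n(v)|$ is bounded in every $L^j$. By Le Cam's third lemma, under $\eta_n+v_n/\sqrt n$ with $v_n\to v$ the limit acquires the drift $(I_\eta v,J_\eta v)$. We write $E^v$ for the corresponding expectation.

Choose linear coordinates in which $I_\eta$ is the identity and $J_\eta=\operatorname{diag}(\rho_1,\dots,\rho_r,0,\dots,0)$. The first $r$ axes span $\mathcal N_\eta$. For $i\le r$ put
$$a_i(s)=\frac1{s+\lambda_i(1-s)},\qquad b^i_s=a_i(s)\Delta^i_s .$$
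Then $\lambda_i\int_0^1a_i=\varphi(\lambda_i)$ and $(1-\lambda_i)\int_0^1a_i=-\log\lambda_i$. Since $a_i'=-(1-\lambda_i)a_i^2$, Itô's formula gives
$$\tfrac12a_i(s)(\Delta_s^i)^2=\int_0^sb^i\,d\Delta^i-\frac{1-\lambda_i}2\int_0^s(b^i)^2+\frac12\int_0^sa_i .\tag{8}$$

**Lemma 1.** *Let $0<\epsilon\le1$ and $m=\lfloor\epsilon T\rfloor$. There are a strategy with $|h_t|\le T^{-1/2}$ and an $\mathcal F_m$-measurable variable $\Xi\in[0,1]$ such that, for large $T$ and all $\vartheta\in\operatorname{supp}f$,*
$$e^{-G_m}\le e^{C\epsilon+2T^{-1/2}X^*}\,\Xi,\qquad E_\vartheta\Xi\le C_\epsilon\big(1+\sqrt T\operatorname{dist}(\vartheta,\mathcal M)\big)^{-r-1}.$$
*The constant $C$ does not depend on $\epsilon$.*

*Proof.* Enumerate the rational rectangles of $\mathbb R^d$ as $A_1,A_2,\dots$. Put
$$\xi_t=\big(2^{-j}\mathbf 1_{A_j}(Y_{t-1})X_t\big)_{j\ge1}\in\ell^2,\qquad \bar\xi(\vartheta)=\bar E_\vartheta\xi_1 .$$
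We claim that $|\bar\xi(\vartheta)|\ge c\operatorname{dist}(\vartheta,\mathcal M)$ on $\operatorname{supp}f$.

If not, the ratio tends to zero along some sequence $\vartheta_l\to\vartheta$ outside $\mathcal M$. Then $\bar\xi(\vartheta)=0$, so $\mu_\vartheta=0$ almost everywhere. The stationary law has full support and $\mu_\vartheta$ is continuous, so $\vartheta\in\mathcal M$. Write $\vartheta_l=\eta_l+v_l$ in the coordinates above, and pass to a subsequence with $v_l/|v_l|\to v\in\mathcal N_\vartheta$. Expanding $\mu_{\vartheta_l}$ at $\eta_l$ and dividing by $|v_l|$ gives $\bar E_\vartheta[\mathbf 1_{A_j}\dot\mu_\vartheta v]=0$ for all $j$. Hence $J_\vartheta v=0$, which is impossible for a unit vector in $\mathcal N_\vartheta$.

Let $S_t=T^{-1/2}\sum_{i\le t}\xi_i$ and $\phi(x)=\sqrt{1+|x|^2}-1$. Define $h_t$ by
$$h_t^\top X_t=T^{-1/2}\langle\nabla\phi(S_{t-1}),\xi_t\rangle .$$
The gradient and Hessian of $\phi$ have norm at most one. Therefore $|h_t|\le T^{-1/2}$ and
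$$G_t\ge\phi(S_t)-\frac CT\sum_{i\le t}|X_i|^2 .$$
Stop trading once $\sum_{i\le t}|X_i|^2>C_1m$, where $C_1=1+\sup_{\operatorname{supp}f}\bar E_\vartheta|X_1|^2$. Put $\Xi=1$ if this happens by time $m$, and $\Xi=e^{-\phi(S_m)}$ otherwise. The last trade loses at most $2T^{-1/2}X^*$, which gives the first inequality.

By (4), stopping has probability $O(T^{-j})$ for every $j$. Also by (4), $S_m-mT^{-1/2}\bar\xi(\vartheta)$ is bounded in every $L^j$. The claim and Markov's inequality give the second inequality. ∎

For a path $x$ on $[0,1]$, let $\Psi_K(x)=e^K$ if $\inf_sx_s\le-K$, and $\Psi_K(x)=e^{-x_1}$ otherwise. This functional is bounded by $e^K$ and is upper semicontinuous. Suppose that a strategy has positions bounded by $n^{-1/4}$ and gain path $G^n_s=G_{\lfloor ns\rfloor}$. If it is stopped as in step 3, its final gain satisfies
$$e^{-G}\le e^{2n^{-1/4}X^*}\Psi_K(G^n).\tag{9}$$

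**Lemma 2.** *Let $\eta_n\to\eta$ in $\mathcal M$, let $v_n\to v\in\mathbb R^p$, and let $y_n$ be bounded. Take expectations under $P_{\eta_n+v_n/\sqrt n,\,y_n}$, and replace positions with $|h_t|>n^{-1/4}$ by zero.*

*(a) For the rule (3) at $\eta_n$ we have $\limsup_nE\Psi_K(G^n)\le B_K(\eta,v)$. The bound satisfies $B_K\le e^{\kappa(\eta)}$ and depends on $v$ only through $J_\eta v$. As $K\to\infty$ it converges to a function $B$ with $\int_{\mathcal N_\eta}B(\eta,v)\,dv=e^{\kappa(\eta)}z(\eta)$.*

*(b) For the rule $h_{t+1}=qn^{-1/2}(\Sigma_{\eta_n}^{-1}\dot\mu_{\eta_n})(Y_t)\,v$ we have $\limsup_nE\Psi_K(G^n)\le B_K^*(\eta,v)\le1$, and $B_K^*\to e^{-qv^\top J_\eta v/2}$ as $K\to\infty$.*

*Proof.* (a) Passing to a subsequence, we may assume that the diagonalizing bases at $\eta_n$ converge. The tangential coordinates do not enter (3), because $\dot\mu$ annihilates them. With $s=t/n$, and the $a_i$ taken at $\eta_n$,
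$$h_{t+1}^\top X_{t+1}=q\sum_{i\le r}a_i(s)\Delta^{n,i}_s\big(N^{n,i}_{s+1/n}-N^{n,i}_s\big).$$
The $a_i$ converge uniformly, since the rank of $J$ is constant. Also $\max_t|h_t|=o_P(n^{-1/4})$, so with probability tending to one no position is replaced. Convergence of stochastic integrals, the expansion of $g$, and Le Cam's third lemma show that $G^n$ converges in law to
$$G_s=\sum_{i\le r}\Big(q\int_0^sb^i\,dN^i-\frac{q(1-q)\rho_i}2\int_0^s(b^i)^2\Big)$$
under $E^v$. This law involves only the first $r$ coordinates of $v$. The portmanteau theorem gives the first assertion with $B_K=E^v\Psi_K(G)=E^ve^{-G_{\tau_K\wedge1}}$, where $\tau_K$ is the hitting time of $-K$.

For every $v$, the processes $U^i=N^i-\rho_i\Delta^i$ are independent driftless Brownian motions with variances $\rho_i(1-\rho_i)$, and they are independent of $\Delta$. Substitute $dN^i=\rho_i\,d\Delta^i+dU^i$ and use (8). Since $\lambda_i(1-\lambda_i)-q(1-q)\rho_i=q^2\rho_i(1-\rho_i)$, we obtain
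$$e^{-G_s}=\mathcal E\Big(-q\int b^\top dU\Big)_s\,\exp\sum_{i\le r}\frac{\lambda_i}2\Big(\int_0^sa_i-a_i(s)(\Delta^i_s)^2\Big).\tag{10}$$
The first factor is a martingale with conditional mean one given $\Delta$. The second is at most $e^\kappa$. Hence $B_K\le e^\kappa$, and uniform integrability gives
$$B_K\to B=e^\kappa E\exp\Big(-\frac12\sum_{i\le r}\lambda_i(v_i+\xi_i)^2\Big),\qquad \xi\text{ standard normal}.$$
Integrating over $v\in\mathcal N_\eta$ removes the shift $\xi$ and leaves $e^\kappa z$.

(b) The limit is now $G_s=qv^\top N_s-\frac12q(1-q)s\,v^\top J_\eta v$. Under $E^v$, the process $e^{-G_s}$ is a mean-one martingale times $e^{-sqv^\top J_\eta v/2}$. The same argument applies. ∎

**Lemma 3.** *Fix $\eta\in\mathcal M$. Every sequence of strategies satisfies:*

*(a)* $\displaystyle\lim_{R\to\infty}\liminf_{T\to\infty}\int_{v\in\mathcal N_\eta,\,|v|\le R}E_{\eta+v/\sqrt T}\,e^{-G_T}\,dv\ge e^{\kappa(\eta)}z(\eta).$

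*(b)* $\displaystyle\liminf_{T\to\infty}E_{\eta+v/\sqrt T}\,e^{-G_T}\ge e^{-qv^\top J_\eta v/2}$ *for each $v\in\mathbb R^p$.*

*Proof.* Expectations are under $P_\eta$. In (a) we keep only the first $r$ coordinates. The integral equals $E[F_Te^{-G_T}]$, where $F_T=\int_{|v|\le R}L_T(v)\,dv$.

*Step 1: duality.* Let $D>0$ be a bounded probability density under which the $X_t$ are martingale differences. Then
$$E[Fe^{-G_T}]\ge\mathcal H(F,D):=\begin{cases}\big(E[F^{1-q}D^q]\big)^{1/(1-q)},&q<1,\\[2pt] \exp E[D\log(F/D)],&q=1,\end{cases}\tag{11}$$
provided, for $q=1$, that $D\log(F/D)$ is integrable.

For $q<1$, the normalized wealth $e^{(1-q)G_t/q}$ is a positive local martingale under $D\cdot P_\eta$. Its mean is at most one, and Hölder's inequality gives (11).

For $q=1$ we may assume that the left side is finite. The bound $-G_T\le Fe^{-G_T}/D-\log(F/D)$ shows that $E[DG_T^-]<\infty$. Hence $E[DG_T]=0$, and Jensen's inequality gives (11).

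*Step 2: martingale measures.* The non-traded part of the score is
$$e(y,y')=\dot\ell(y,y')-(\dot\mu^\top\Sigma^{-1})(y)\,x',$$
where $x'$ is the return part of $y'$. By (A1) it is conditionally orthogonal to $\tilde x=(1,x')$. We truncate it while keeping this property exactly.

For $L>0$ let $\chi=\mathbf 1\{|y'|\le L\}$ and
$$\Gamma_L(y)=E[\chi\,e\,\tilde x^\top\mid y]\;E[\chi\,\tilde x\tilde x^\top\mid y]^{-1}.$$
Put $\zeta=\chi\,(e-\Gamma_L\tilde x)$ if $|y|\le L$, the inverse exists, and $\|\Gamma_L(y)\|\le1$. Put $\zeta=0$ otherwise. Then $\zeta$ is bounded and conditionally orthogonal to $\tilde x$. Consequently
$$\Lambda_L:=\bar E[\zeta\zeta^\top]=\bar E[\dot\ell\,\zeta^\top].$$
For every $y$ we have $\Gamma_L(y)\to0$. Thus $\zeta\to e$ under a polynomial bound, and $\Lambda_L\to I_\eta-J_\eta$.

Let $b^L(s,x)$ have the coordinates $a_i(s)x_i$ clipped to $[-L,L]$. Define
$$D_T=\prod_{t=1}^T\Big(1+T^{-1/2}\,b^L\big(\tfrac{t-1}T,\Delta^T_{(t-1)/T}\big)^\top\zeta(Y_{t-1},Y_t)\Big).$$
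For large $T$ this density meets the requirements of Step 1, and $ED_T^2\le(1+C/T)^T$.

*Step 3: limits.* By (7) and convergence of stochastic integrals, $(F_T,D_T)$ converges in law to $(F_R(\Delta_1),D^L)$, where
$$F_R(x)=\int_{|v|\le R}e^{v^\top x-v^\top I_\eta v/2}\,dv,\qquad D^L=\mathcal E\Big(\int b^L(s,\Delta_s)^\top dZ^L_s\Big)_1 .$$
Here $(\Delta,Z^L)$ is a Brownian motion with $\operatorname{Cov}Z_1^L=\operatorname{Cov}(\Delta_1,Z_1^L)=\Lambda_L$. It follows that
$$\liminf_T\mathcal H(F_T,D_T)\ge\mathcal H(F_R(\Delta_1),D^L).$$
For $q<1$ this is Fatou's lemma. For $q=1$ it follows from uniform integrability, because $D_T$ is bounded in $L^2$ and $\log F_T$ is bounded in every $L^j$.

Now put $Z=\Delta-N$, which is independent of $N$, and $D=\mathcal E(\int b^\top dZ)_1$. Letting $L\to\infty$ replaces $D^L$ by $D$ in the lower bound. For $q<1$ this is again Fatou's lemma. For $q=1$, Girsanov's theorem gives
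$$\log\mathcal H(F_R(\Delta_1),D^L)=E\Big[\log F_R(x_1)-\frac12\int_0^1(b^{L\top}\Lambda_Lb^L)(s,x_s)\,ds\Big],$$
where $x$ is the diffusion from zero with drift $\Lambda_Lb^L(s,x)$ and unit covariance. These drifts converge and are uniformly Lipschitz, so the diffusions converge in $L^2$. Since $\log F_R$ is Lipschitz, the expectation converges.

Finally, monotone convergence as $R\to\infty$ replaces $F_R(\Delta_1)$ by
$$F=z(\eta)\prod_{i\le r}\lambda_i^{1/2}e^{(\Delta^i_1)^2/2}.$$

*Step 4: evaluation.* By (8) and the two formulas for $\int_0^1a_i$,
$$\log\frac FD=\log z+\kappa+\int_0^1b^\top dN-\frac{1-q}2\int_0^1b^\top J_\eta b .$$
Under $D\cdot P$ the process $N$ is still a driftless Brownian motion, and $b$ is a Gaussian process. For $q=1$ the stochastic integral therefore has mean zero. For $q<1$,
$$F^{1-q}D^q=(ze^\kappa)^{1-q}\,\mathcal E\Big(\int b^\top d\big(Z+(1-q)N\big)\Big)_1,$$
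and the stochastic exponential has mean one because $b$ is linear in $\Delta$. In both cases $\mathcal H(F,D)=ze^\kappa$, which proves (a).

For (b), use all $p$ coordinates, $F_T=L_T(v)$, and the constant integrand $b=v$. In the limit, $\log(F/D)=v^\top N_1-\frac12v^\top J_\eta v$. Hence $\mathcal H(F,D)=e^{-qv^\top J_\eta v/2}$. ∎

### 5.2 Proofs of the theorems

**Proof of Theorems 1 and 2.** Formula (6), Fatou's lemma and Lemma 3(a) give, for every sequence of strategies,
$$\liminf_TT^{r/2}e^{-V_T(h)}\ge\int_{\mathcal M}e^\kappa zf\,d\sigma .\tag{12}$$

For the converse consider $h^{\epsilon,K}$. Let $\Psi$ be the value of $\Psi_K$ on the unstopped gain path of step 2. By Lemma 1, (9) and (5),
$$e^{-V_T(h^{\epsilon,K})}\le(e^{C\epsilon}+o(1))\int E_\vartheta[\Xi\Psi]f(\vartheta)\,d\vartheta+o(T^{-r/2}).$$
Since $\Psi\le e^K$, Lemma 1 shows that parameters outside $\mathcal U$ contribute $O(T^{-(r+1)/2})$. It also bounds the integrand in (6) by a constant times $(1+|v|)^{-r-1}$.

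Fix $\eta\in\mathcal M_0$ and $v\in\mathcal N_\eta$, and let $\vartheta_T=\eta+v/\sqrt T$. By (7), $P_{\vartheta_T}$ is contiguous to $P_\eta$. Hence $\hat v=\sqrt n(\vartheta_T-\hat\eta)$ and $Y_m$ are tight under $P_{\vartheta_T}$. Both $\hat\eta$ and $\eta$ lie on $\mathcal M$, so $J_\eta(\hat\eta-\eta)=O(|\hat\eta-\eta|^2)$. Therefore $J_\eta\hat v\to\sqrt{1-\epsilon}\,J_\eta v$ in probability.

Lemma 2(a) holds along arbitrary sequences $(\eta_n,v_n,y_n)$. Together with the Markov property it gives
$$E_{\vartheta_T}[\Psi\mid\mathcal F_m]\le B_K(\eta,\sqrt{1-\epsilon}\,v)+o_P(1).$$
The reverse Fatou lemma now yields
$$\limsup_TT^{r/2}e^{-V_T(h^{\epsilon,K})}\le e^{C\epsilon}\int_{\mathcal M}f(\eta)\int_{\mathcal N_\eta}B_K(\eta,\sqrt{1-\epsilon}\,v)\min\{1,C_\epsilon(1+|v|)^{-r-1}\}\,dv\,d\sigma .$$
Since $B_K\le e^{r/2}$, dominated convergence applies as $K\to\infty$. The limit is at most
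$$e^{C\epsilon}(1-\epsilon)^{-r/2}\int_{\mathcal M}e^\kappa zf\,d\sigma .$$
Letting $\epsilon\to0$ and comparing with (12) proves Theorem 1(a) and Theorem 2.

For Theorem 1(b), formula (6), Fatou's lemma and Lemma 3(b) give $\liminf T^{r/2}e^{-V_T^*}\ge\int zf\,d\sigma$. Conversely, let the informed investor use the stopped rule of Lemma 2(b) when $\vartheta=\eta+v/\sqrt T$ with $v\in\mathcal N_\eta$ and $|v|\le R$. At all other parameters let her use Lemma 1 with $\epsilon=1$. These other parameters contribute $O(1/R)+o(1)$ to $T^{r/2}e^{-V_T(h)}$. Letting $T$, $K$ and $R$ tend to infinity in this order gives the matching bound. ∎

**Proof of Theorem 3.** Use the diagonalizing coordinates at $\eta$, with $\lambda_i=0$ for $i>r$. By Scheffé's lemma the rescaled priors converge in total variation. Lemmas 2(b) and 3(b) give
$$e^{-V_T^*}\to z_\tau:=E\,e^{-qv^\top J_\eta v/2}=\prod_i\Big(\frac\tau{\tau+\lambda_i}\Big)^{1/2}\exp\Big(-\frac{\tau\lambda_iv_{0i}^2}{2(\tau+\lambda_i)}\Big).$$

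For (b) we repeat Lemmas 2(a) and 3(a) with all $p$ coordinates. Replace $\Delta$ by $\tilde\Delta=\tau v_0+\Delta$, and take $a_i(s)=1/(\tau+s+\lambda_i(1-s))$. These functions are bounded and satisfy the same differential equation. Hence (8) holds with $\frac12a_i(0)\tau^2v_{0i}^2$ added on the right. Moreover,
$$\frac12\sum_i\lambda_i\int_0^1a_i=\kappa_\tau,\qquad (1-\lambda_i)\int_0^1a_i=\log\frac{\tau+1}{\tau+\lambda_i}.$$

The strategy may depend on $\eta$ and $v_0$. The limiting prior is proper and $\Psi_K$ is bounded, so step 1 is not needed. Identity (10) bounds $B_K$ uniformly in $K$ and $v$, and gives
$$B=e^{\kappa_\tau}E^v\exp\sum_i\frac{\lambda_i}2\Big(\frac{\tau^2v_{0i}^2}{\tau+\lambda_i}-\frac{(\tilde\Delta_1^i)^2}{\tau+1}\Big).$$
Under the limiting prior, the $\tilde\Delta^i_1$ are independent $\mathcal N((\tau+1)v_{0i},1+1/\tau)$. The prior mean of $B$ is therefore $e^{\kappa_\tau}z_\tau$, which bounds $\limsup e^{-V_T}$.

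In Lemma 3, weight $L_T(v)$ by the limiting prior density. This gives
$$F=\prod_i\Big(\frac\tau{\tau+1}\Big)^{1/2}\exp\Big(\frac{(\tilde\Delta^i_1)^2}{2(\tau+1)}-\frac{\tau v_{0i}^2}2\Big).$$
The constant term of $\log(F/D)$ in Step 4 becomes $\log z_\tau+\kappa_\tau$, and the other terms keep their form. Hence $\liminf e^{-V_T}\ge e^{\kappa_\tau}z_\tau$. ∎

**Proof of Theorem 4.** Call a quantity negligible if it is $O(T^{-j})$ for every $j$. Put $\delta=1/(100k)$ and $x_T=T^{-1/2+4\delta}$, and let
$$\mathcal P_T=\{P:\ E_Pe^{|X|/T^\delta}\le2,\ \|\Sigma_P^{-1}\|\le T^{2\delta}\}.$$
By the inequalities of Jensen and Markov, $\Pi(\mathcal P_T^c)$ is negligible. The assumption on $\theta_P$ gives, for $a>0$,
$$\int e^{-aT\theta_P^2/2}\,d\Pi\sim p_0\Big(\frac{2\pi}{aT}\Big)^{k/2}.\tag{13}$$

*The informed investor.* Backward induction gives $e^{-V_T^*}=\int(\inf_hE_Pe^{-h^\top X})^T\,d\Pi$. Uniformly for $P\in\mathcal P_T$ and $|u|\le2x_T$,
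$$\log E_Pe^{-u^\top\Sigma_P^{-1/2}X}=-u^\top\Sigma_P^{-1/2}\mu_P+\tfrac12|u|^2+O(T^{6\delta}x_T^3),$$
and the remainder is $o(1/T)$. If $\theta_P\le x_T$, convexity shows that the infimum over all $u$ is $-\theta_P^2/2+o(1/T)$. If $\theta_P>x_T$, a vector $u$ of length $x_T$ in the direction of $\Sigma_P^{-1/2}\mu_P$ makes the integrand negligible. Now (13) gives the formula for $V_T^*$.

*The strategy.* Do not trade during the first $m=\lfloor T^{3/4}\rfloor$ periods. Put $n=T-m$ and
$$\hat M=\frac1m\sum_{t\le m}X_tX_t^\top,\qquad S_t=\sum_{m<i\le t}X_i,\qquad h_{t+1}=\frac1n\hat M^{-1}S_t .$$
Then
$$G_t=\frac1{2n}\Big(S_t^\top\hat M^{-1}S_t-\sum_{m<i\le t}X_i^\top\hat M^{-1}X_i\Big).\tag{14}$$
Stop for good if $\hat M$ is singular, if $G_t\notin(-k,\log^2T)$, or if the next position has norm above $T^{-1/4}$. The final gain is at least $-k-T^{-1/4}X^*$, so $\int E_Pe^{-2G_T}d\Pi$ is bounded. By the Cauchy–Schwarz inequality we may discard events of negligible probability.

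We may thus assume that $P\in\mathcal P_T$. By Rosenthal's inequality, we may also assume that the empirical second moment matrices of both subperiods are within $T^{-1/4}$ of $M=E_PXX^\top$. They then lie between $(1-CT^{-1/5})M$ and $(1+CT^{-1/5})M$. The sum in (14) is at most $n(k+o(1))$, so the lower barrier is not reached. Before the upper barrier is reached, $|h_t|\le CT^{\delta-1/2}\log T$. Thus only the upper barrier can stop the strategy. Since $M\le(1+\theta_P^2)\Sigma_P$,
$$e^{-G_T}\le e^{-\log^2T}+e^{k/2+o(1)}\exp\Big(-\frac{(1-CT^{-1/5})|\bar S|^2}{2(1+\theta_P^2)}\Big),\qquad \bar S=(n\Sigma_P)^{-1/2}S_T .$$

The vector $\bar S$ has identity covariance and a mean of length $\sqrt n\,\theta_P$. Its centred $L^j$ norms are $O(T^{2\delta})$. If $\theta_P>x_T$, the last exponential therefore has negligible expectation. If $\theta_P\le x_T$, Lindeberg's replacement argument, with error $O(T^{6\delta-1/2})$, shows that its expectation is
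$$2^{-k/2}e^{-n\theta_P^2/4}+O(T^{-1/5}).$$
We have $T^{-1/5}\Pi(\theta_P\le x_T)=o(T^{-k/2})$. Hence (13) gives $e^{-V_T}\le(e^{k/2}+o(1))\,p_0(2\pi/T)^{k/2}$, which proves (a).

*Equality.* For fixed $Q$, the family $(Q_u)$ satisfies (A1)–(A3) near zero, with $\mathcal M=\{0\}$ and $I=J=\Sigma_Q$. Lemma 3(a) and Fatou's lemma over $Q$ give
$$\liminf_TT^{k/2}e^{-V_T}\ge(2\pi e)^{k/2}\int f_Q(0)(\det\Sigma_Q)^{-1/2}\,d\nu=(2\pi e)^{k/2}p_0 .$$
This proves (b). ∎

**Proof of Theorem 5.** (a) Apply Theorem 4 with $Q=\mathcal N(0,\Sigma)$ and $u=\Sigma^{-1}\mu$. Given $\Sigma$, the density of $\Sigma^{-1/2}\mu$ is bounded by $(n_0/2\pi)^{k/2}$. Dominated convergence gives the required identity, with
$$p_0=\Big(\frac{n_0}{2\pi}\Big)^{k/2}\int e^{-n_0\mu_0^\top\Sigma^{-1}\mu_0/2}\,d\nu .$$

(b) Every predictive distribution is multivariate $t$. Thus $E[e^{-h_T^\top X_T}\mid\mathcal F_{T-1}]=\infty$ on $\{h_T\ne0\}$, and a finite value forces $h_T=0$ almost surely. Backward induction completes the proof.

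(c) After whitening the coordinates are independent, so let $k=1$ and $\Sigma=1$. Index time by $j=n_0+t$, and let $m_j$ be the posterior mean. The increment $\delta_j=m_{j+1}-m_j$ is conditionally $\mathcal N(0,1/(j(j+1)))$, and the gain in that period is $m_j^2+(j+1)m_j\delta_j$.

Gaussian integration shows that the conditional expectation of $e^{-(G_T-G_t)}$ is $\exp(-j\beta_jm_j^2/2-c_j)$. Both coefficients vanish at $j=n_0+T$. With $\beta=\beta_{j+1}$ they satisfy
$$c_j=c_{j+1}+\tfrac12\log\Big(1+\frac\beta j\Big),\qquad \beta_j=\beta+\frac1j\Big(1-\beta-\beta^2-\frac{(1-\beta)(1+\beta)^2}{j+\beta}\Big).$$
For $j\ge3$ this recursion preserves $[0,1]$. Put $\beta_*=(\sqrt5-1)/2$ and $e_j=|\beta_j-\beta_*|$. Since $1-\beta-\beta^2=-(\beta-\beta_*)(\beta+1+\beta_*)$, we get
$$e_j\le(1-1/j)\,e_{j+1}+2/j^2 .$$
Summing over $j$ shows that $\sum_je_{j+1}/j$ is bounded uniformly in $T$. Hence $c_{n_0}=\frac12\beta_*\log T+O(1)$, which is the claim. ∎
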